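# A Short Proof of Local Convergence of Sequential Convex Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Tran Dinh and Diehl proved that full-step sequential convex programming (SCP) converges locally and linearly to a KKT point, provided that the convex subproblem at this point is strongly regular with constant $\gamma$ and the Hessian of the Lagrange function has norm at most $\kappa<1/\gamma$. This paper derives their theorem from a single inequality, obtained by differentiating a residual at one point. Beyond elementary calculus, only Banach's fixed point theorem is used. Under the same hypotheses, the proof shows that every nearby subproblem has exactly one KKT point and that every contraction factor in $(\gamma\kappa,1)$ is valid near the solution. Second derivatives are needed only at the solution.

## 1 Introduction and Problem Statement

We study the nonconvex program

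$$\min_x\ c^Tx\quad\text{s.t.}\quad g(x)=0,\ \ x\in\Omega, \tag{P}$$

with $c\in\mathbf R^n$, a differentiable mapping $g:\mathbf R^n\to\mathbf R^m$, and a nonempty closed convex set $\Omega\subseteq\mathbf R^n$. The SCP method linearizes $g$ at the current iterate, keeps $\Omega$ unchanged, and moves to a solution of the resulting convex program.

Tran Dinh and Diehl [7, Theorem 1] established local linear convergence under Assumptions (A1)–(A3) below, for twice continuously differentiable $g$. They obtain solvability of the subproblems from Robinson's implicit function theorem [6]. They then estimate the rate separately, through an integral representation of a residual and several bounds on block matrices. Tran Dinh, Savorgnan and Diehl [8] use similar estimates for parametric problems, and treat inexact Jacobians under different hypotheses in [9]. For smooth constraints, Messerer, Baumgärtner and Diehl [4] characterize the asymptotic rate.

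The shortest earlier proof that we know is due to Cunis and Legat [1], who work with conic constraints and also allow a line search. They show that the subproblem data are Lipschitz continuous in the linearization point, uniformly in the primal-dual variable. An implicit function theorem of Robinson's type then supplies a Lipschitz solution mapping with modulus $\gamma\kappa$, and a duality argument excludes other solutions. Olucak and Cunis [5] treat quadratic subproblems in a similar way. In these proofs, the existence of the next iterate and its error bound come from the quoted theorem.

**1.1. Contribution.** We give a self-contained proof of [7, Theorem 1] that uses no implicit function theorem. If the route of [1] is written out in full, it requires four estimates:

- an invariant ball for a fixed point mapping;
- a contraction constant for that mapping;
- a comparison of the fixed points for two parameter values;
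- a uniform Lipschitz bound in the parameter.

Here the single inequality (8) replaces all four. It is stated on a ball whose radius is the current error, so invariance of the ball is already the convergence estimate. Since the residual is affine in the unknown, the same inequality also gives the contraction constant. We do not obtain Lipschitz continuity of the solution mapping. The theorem does not need it, and under our smoothness assumption it can fail (Section 3).

The ingredients have precedents. The residual is that of [7], and composing such a residual with the unperturbed solution mapping is Robinson's device [6]; see also [3]. Applying a fixed point theorem on a ball that shrinks with the error is an idea we know from Dontchev's analysis of Newton's method [2]. The passage from local to global uniqueness by convexity appears in [1]. Our contribution is the reduction of the argument to (8).

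**1.2. Problem Statement.** Norms are Euclidean, matrix norms are the induced ones, and $B(a,r)$ is the closed ball with center $a$ and radius $r$. The columns of $\nabla g(x)\in\mathbf R^{n\times m}$ are the gradients $\nabla g_i(x)$. The normal cone $N_\Omega(x)$ consists of all $w$ with $w^T(y-x)\le0$ for every $y\in\Omega$ when $x\in\Omega$, and is empty otherwise. We write $z=(x,\lambda)$ and $K:=\Omega\times\mathbf R^m$, so that $N_K(z)=N_\Omega(x)\times\{0\}$. A KKT point of (P) is a solution of

$$0\in c+\nabla g(x)\lambda+N_\Omega(x),\qquad g(x)=0. \tag{1}$$

**1.3. Sequential Convex Programming Framework.** For a linearization point $p$, put $h_p(x):=g(p)+\nabla g(p)^T(x-p)$. The convex subproblem at $p$ is

$$\min_x\ c^Tx\quad\text{s.t.}\quad h_p(x)=0,\ \ x\in\Omega. \tag{$\mathrm P_{\rm cvx}(p)$}$$

Its set of KKT points is

$$S(p):=\{z\mid 0\in\hat\varphi(z;p)+N_K(z)\},\qquad \hat\varphi(z;p):=\begin{pmatrix}c+\nabla g(p)\lambda\\ h_p(x)\end{pmatrix}. \tag{2}$$

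The *full-step SCP algorithm* proceeds as follows, with the stopping test omitted.

1. Pick $z^0=(x^0,\lambda^0)\in K$.
2. For $k=0,1,\dots$, take any $z^{k+1}=(x^{k+1},\lambda^{k+1})\in S(x^k)$.

It is *well-defined* if $S(x^k)\ne\emptyset$ at every step.

**Lemma 1.** *The set $S(p)$ is convex.*

*Proof.* If $h_p(x)=0$, then $\nabla g(p)^T(y-x)=h_p(y)$. Hence $(x,\lambda)\in S(p)$ exactly when

$$x\in\Omega,\qquad h_p(x)=0,\qquad c^T(y-x)+\lambda^Th_p(y)\ge0\quad\text{for all }y\in\Omega. \tag{3}$$

Apart from $x\in\Omega$, each of these conditions is affine in $(x,\lambda)$. □

## 2 Local convergence of SCP methods

We use the three assumptions of [7].

**(A1)** Problem (P) has a KKT point $z^*=(x^*,\lambda^*)$.

**(A2)** There are neighborhoods $U$ of $0$ and $Z$ of $z^*$ such that, for each $\delta\in U$, the inclusion $\delta\in\hat\varphi(z;x^*)+N_K(z)$ has exactly one solution $z=s(\delta)$ in $Z$. Moreover, for some $\gamma>0$,

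$$\|s(\delta)-s(\delta')\|\le\gamma\|\delta-\delta'\|\qquad\text{for all }\delta,\delta'\in U. \tag{4}$$

**(A3)** The matrix $E:=\sum_{i=1}^m\lambda_i^*\nabla^2g_i(x^*)$ satisfies $\|E\|\le\kappa$ for some $0<\kappa<1/\gamma$.

*Remark 1.* Comparing (1) with (2) shows that $z^*\in S(x^*)$. In particular, $s(0)=z^*$.

**Theorem 1.** [Local Contraction] *Let $g$ be differentiable near $x^*$ and twice differentiable at $x^*$, and let (A1)–(A3) hold. For every $\alpha\in(\gamma\kappa,1)$ there is $\rho>0$ such that, for all $p\in B(x^*,\rho)$, the subproblem $\mathrm P_{\rm cvx}(p)$ has exactly one KKT point $z_+(p)$, and*

$$\|z_+(p)-z^*\|\le\alpha\|p-x^*\|. \tag{5}$$

*In particular,*

$$\|z_+(x^k)-z^*\|\le\alpha\|z^k-z^*\|\qquad\text{for all }z^k\in B(z^*,\rho). \tag{6}$$

*If $z^0\in B(z^*,\rho)$, the full-step SCP algorithm is well-defined and $\{z^k\}$ converges linearly to $z^*$.*

*Proof.* Put $R(z,p):=\hat\varphi(z;x^*)-\hat\varphi(z;p)$. By (2) and (A2), whenever $z\in Z$ and $R(z,p)\in U$,

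$$z\in S(p)\iff R(z,p)\in\hat\varphi(z;x^*)+N_K(z)\iff z=s(R(z,p)). \tag{7}$$

*Step 1: the inequality.* The mapping $R$ is a polynomial in $z$, $p$, $g(p)$ and $\nabla g(p)$, so it is differentiable at $(z^*,x^*)$. Since $R(\cdot,x^*)\equiv0$, its value and its derivative in $z$ vanish there. At $p=x^*$, the two blocks of $\hat\varphi(z^*;p)$, namely $c+\nabla g(p)\lambda^*$ and $g(p)+\nabla g(p)^T(x^*-p)$, have derivatives $E$ and $\nabla g(x^*)^T-\nabla g(x^*)^T=0$. Thus

$$R(z,p)=-\begin{pmatrix}E(p-x^*)\\0\end{pmatrix}+o\big(\|z-z^*\|+\|p-x^*\|\big).$$

Because $\|E\|\le\kappa<\alpha/\gamma$, there is $\rho>0$ such that

$$\|R(z,p)\|\le\frac{\alpha}{\gamma}\,r\qquad\text{whenever }0<r\le\rho,\ \ z\in B(z^*,r),\ \ p\in B(x^*,r). \tag{8}$$

We take $\rho$ so small that also $B(z^*,\rho)\subseteq Z$ and $B(0,\rho/\gamma)\subseteq U$.

*Step 2: the fixed point.* Fix $r\in(0,\rho]$ and $p\in B(x^*,r)$. By (8), the mapping $T(z):=s(R(z,p))$ is defined on $B(z^*,r)$. By (4), (8) and $s(0)=z^*$, it takes its values in $B(z^*,\alpha r)$.

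The mapping $R(\cdot,p)$ is affine; let $D$ be its linear part. For $\|u\|=r$, (8) gives

$$2\|Du\|=\|R(z^*+u,p)-R(z^*-u,p)\|\le2\alpha r/\gamma.$$

Hence $\|D\|\le\alpha/\gamma$, and $T$ has Lipschitz constant $\alpha<1$. By Banach's theorem, a contraction of a closed ball into itself has exactly one fixed point. So, by (7), the set $S(p)\cap B(z^*,r)$ consists of a single point $z_+(p)$. Being a value of $T$, this point lies in $B(z^*,\alpha r)$.

*Step 3: conclusion.* Since $\alpha r<r$, the point $z_+(p)$ is isolated in the convex set $S(p)$. Therefore $S(p)=\{z_+(p)\}$. For $p\ne x^*$, the choice $r=\|p-x^*\|$ gives (5). For $p=x^*$, (5) holds because $z^*\in S(x^*)$. Finally, $\|x^k-x^*\|\le\|z^k-z^*\|$ turns (5) into (6). By induction, the iterates exist, stay in $B(z^*,\rho)$, and satisfy $\|z^k-z^*\|\le\alpha^k\|z^0-z^*\|$. □

*Remark 2.*

i) Theorem 1 contains [7, Theorem 1], in which $g$ is twice continuously differentiable and $\alpha$ is one particular number in $(\gamma\kappa,1)$.

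ii) Write $z_+(p)=(x_+,\lambda_+)$. Taking $y$ feasible in (3) shows that $x_+$ solves $\mathrm P_{\rm cvx}(p)$. Any minimizer $x'$ has $c^Tx'=c^Tx_+$, so $(x',\lambda_+)$ satisfies (3) and $x'=x_+$. Thus the subproblem also has a unique minimizer, and no separate Slater condition has to be assumed.

## 3 Illustrative Example

The following problem can be solved in closed form and shows what the constants in Theorem 1 mean. With $x=(u,v,w)$, consider

$$\min\ v+w\quad\text{s.t.}\quad w+\psi(u)=0,\qquad x\in\Omega:=\{x\mid v\ge u^2/2\}, \tag{9}$$

where $\psi$ is continuously differentiable, $\psi(0)=\psi'(0)=0$, and $\theta:=\psi''(0)$ exists. The point $x^*=0$ with $\lambda^*=-1$ is a KKT point, and $\|E\|=|\theta|$.

The normal vectors to $\Omega$ at $x\in\Omega$ are $\mu(u,-1,0)$ with $\mu\ge0$ and $\mu(v-u^2/2)=0$. The inclusion in (A2) therefore reads $\delta=(\mu u,\,1-\mu,\,1+\lambda,\,w)$. For $\delta_2<1$ its only solution is

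$$s(\delta)=\Big(\frac{\delta_1}{1-\delta_2},\ \frac{\delta_1^2}{2(1-\delta_2)^2},\ \delta_4,\ \delta_3-1\Big).$$

This mapping is smooth and its Jacobian at $0$ has norm $1$, so (A2) holds with any $\gamma>1$. When $|\theta|<1$, Theorem 1 thus applies with any $\alpha\in(|\theta|,1)$. On the other hand, the KKT conditions of the subproblem at $x^k$ give $\mu=1$, $\lambda=-1$ and

$$u^{k+1}=\psi'(u^k). \tag{10}$$

*Case 1:* $\psi(u)=\theta u^2/2$. Then $u^{k+1}=\theta u^k$. Taking $p=(a,a^2/2,0)$ with $a\to0$ shows that (5) fails for every $\alpha<|\theta|$, so the range of factors in Theorem 1 cannot be extended below $\gamma\kappa$ in general. For $\theta=-1$, the origin is the unique global minimizer of (9) and $\gamma\|E\|$ can be made arbitrarily close to $1$. Yet $u^k=(-1)^ku^0$ does not converge unless $u^0=0$. Hence the bound $1$ in the condition $\gamma\kappa<1$ cannot be increased.

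*Case 2:* $\psi'(u)=\theta u+u^2\sin(u^{-2})$ for $u\ne0$, with $|\theta|<1$. Theorem 1 applies. However, $\psi''$ is unbounded near $0$, so by (10) the mapping $p\mapsto z_+(p)$ is not Lipschitz continuous on any neighborhood of $x^*$. The contraction estimate therefore holds even where the Lipschitz solution mapping used in [1] does not exist.

## References

1. T. Cunis and B. Legat (2022). Sequential sum-of-squares programming for analysis of nonlinear systems. arXiv:2210.02142.
2. A. L. Dontchev (1996). Local convergence of the Newton method for generalized equations. *C. R. Acad. Sci. Paris, Sér. I*, 322:327–331.
3. A. L. Dontchev and R. T. Rockafellar (2009). *Implicit functions and solution mappings*. Springer, New York.
4. F. Messerer, K. Baumgärtner, and M. Diehl (2021). Survey of sequential convex programming and generalized Gauss-Newton methods. *ESAIM: Proceedings and Surveys*, 71:64–88.
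5. J. Olucak and T. Cunis (2026). On the practical implementation of a sequential quadratic programming algorithm for nonconvex sum-of-squares problems. arXiv:2602.02394.
6. S. M. Robinson (1980). Strongly regular generalized equations. *Mathematics of Operations Research*, 5(1):43–62.
7. Q. Tran Dinh and M. Diehl (2010). Local convergence of sequential convex programming for nonconvex optimization. In *Recent Advances in Optimization and its Applications in Engineering*. Springer, Berlin.
8. Q. Tran Dinh, C. Savorgnan, and M. Diehl (2011). Real-time sequential convex programming for optimal control applications. arXiv:1105.3427.
9. Q. Tran Dinh, C. Savorgnan, and M. Diehl (2011). Adjoint-based predictor-corrector sequential convex programming for parametric nonlinear optimization. arXiv:1109.2800.
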